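# A short convergence proof for the projected gradient selection of a spatially distributed total variation weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller, Rautenberg, Wu and Langer select the weight in a total variation model by applying an $H^1$-projected gradient method to a regularized bilevel problem. We give a short proof of their convergence and regularity theorem. It rests on the observation that the data-dependent part of the reduced objective is continuously differentiable on $L^2$, which removes the need for Lipschitz estimates on the state and the adjoint state. On any bounded Lipschitz domain, the stationarity residual tends to zero, the iterates are relatively compact in $H^1$, and their limit points are stationary. Iterates and limit points lie in $H^2$ if the domain is convex, and they are Hölder continuous if the dimension is at most three. Examples show that, for the iterates, neither restriction can be omitted.

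*2010 Mathematics Subject Classification.* 49K20, 49M37, 65K15, 94A08.

*Key words and phrases.* Total variation, bilevel optimization, projected gradient method, Armijo rule, Lewy–Stampacchia inequality.

## 1. Introduction

Let $\Omega\subset\mathbb R^\ell$ be a bounded Lipschitz domain and $f\in L^2(\Omega)$ a degraded image. In [7, 8], a regularization weight $\alpha$ for restoring $f$ is obtained from the problem

$$
\text{minimize}\quad \hat J(\alpha):=j(\alpha)+\frac\lambda2|\alpha|^2_{H^1(\Omega)}\quad\text{over }\alpha\in\mathcal A_{\rm ad},\tag{$\tilde{\mathbb P}_{\rm red}$}
$$

where $\mathcal A_{\rm ad}:=\{\alpha\in H^1(\Omega):\underline\alpha\le\alpha\le\overline\alpha\text{ a.e.}\}$ with constants $0<\underline\alpha<\overline\alpha$, and

$$
j(\alpha):=F\big(R(\operatorname{div}\mathbf p(\alpha))\big).
$$

The state $\mathbf p(\alpha)$ minimizes, over $V:=H^1_0(\Omega)^\ell$, the functional

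$$
\frac\beta2|\nabla\mathbf p|_{L^2}^2+\frac\gamma2|\mathbf p|_{L^2}^2+\frac12|\operatorname{div}\mathbf p+K^*f|_B^2+\frac1\epsilon\sum_{i=1}^\ell\int_\Omega G(p_i-\alpha)+G(-p_i-\alpha)\,dx.\tag{1.1}
$$

Here $\beta,\gamma,\delta,\epsilon,\lambda>0$ and $K\in\mathcal L(L^2(\Omega))$. The operator $B:=K^*K$ is invertible, and $|v|_B^2:=(v,B^{-1}v)$. The penalty $G\in C^2(\mathbb R)$ is determined by

$$
G(0)=G'(0)=0,\qquad G''(t)=\min(1,t^+/\delta).
$$

The upper level measures how far a local variance leaves a prescribed interval:

$$
F(v):=\frac12\int_\Omega\big((v-\overline\sigma^2)^+\big)^2+\big((\underline\sigma^2-v)^+\big)^2dx,\qquad
R(v)(x):=\int_\Omega w(x,y)\,(KB^{-1}v+f_0)^2(y)\,dy.
$$

The kernel $w$ lies in $L^\infty(\Omega\times\Omega)$, and $f_0\in L^2(\Omega)$ is a fixed function determined by $K$ and $f$ whose form will not matter.

We omit $\Omega$ from the notation for function spaces. The inner product of $L^2$ is $(\cdot,\cdot)$. The inner product and norm of $H^1$ are $(\cdot,\cdot)_1$ and $\|\cdot\|$. Gradients of $\hat J$ and projections are taken in $H^1$.

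The main theorem of [8], Theorem 3.1 there, concerns the projected gradient method with Armijo backtracking for $(\tilde{\mathbb P}_{\rm red})$. It asserts that the stationarity residual tends to zero, that limit points are stationary, and that iterates and limit points belong to $H^2\cap C^{0,r}(\overline\Omega)$. Continuity of the weight is what allows the image to be recovered by duality.

The proof in [8] has three parts. An obstacle problem is treated by penalization, uniform estimates, weak limits and Minty's lemma. Next, $\nabla\hat J$ is shown to be Lipschitz continuous through estimates for the state, the adjoint state and a product of the two, partly taken from [7]. Finally, convergence theorems for gradient projection are cited.

We replace the second part by the statement $j\in C^1(L^2)$, which follows from the implicit function theorem. Since $H^1$ embeds compactly in $L^2$, this suffices. The first and third parts each reduce to comparing a projection with one explicit admissible function. No result of [7, 8] and no convergence theorem is used. Besides textbook facts, the proof cites only regularity for the *linear* Neumann problem, which [8] needs as well.

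The hypotheses call for a comment. The statement in [8] does not mention convexity or the dimension, but its proof uses both convexity of $\Omega$ and $\ell\le4$. We prove the whole statement for convex $\Omega$ and $\ell\le3$. For $\ell\ge4$ the asserted continuity of the iterates is false. All other assertions are proved on convex domains of any dimension, except that Hölder continuity of limit points is obtained only for $\ell\le5$. Thus every true assertion in the range of the original argument is covered. These comments refer to the preprint of [8]; we have not compared it with the journal version.

Section 2 treats the projection, and section 3 contains the theorem and its proof. Section 4, on which the proof does not depend, gives the two counterexamples.

We end with the origin of the tools. Inequality (2.2) below is due to Lewy and Stampacchia [10]; for two obstacles see [4, 11]. Proving it by truncating a perturbation at the obstacle is not new either: Gutiérrez and Manfredi [6, Lemma 4.5] do so for one obstacle. The Armijo rule along the projection arc was analyzed in [1, 2], and Calamai and Moré [3] showed that a uniformly continuous gradient is enough. Our inequality (3.5) replaces their monotonicity lemmas. It is a variant of the known monotonicity of the scaled model decrease; compare [9]. The use of an integrability gap to differentiate a superposition operator is standard [13], as is the Palais–Smale type argument in Step 3. Our contribution is the reduction to $j\in C^1(L^2)$ and the short complete proof it permits.

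## 2. The obstacle problem and regularity of the projection

Let $L:H^1\to(H^1)^*$ be the Riesz map, $\langle Lu,v\rangle=(u,v)_1$. This is the weak form of $-\Delta+I$ with homogeneous Neumann conditions. For $2\le s<\infty$ put

$$
D_s:=\{u\in H^1: Lu\in L^s\}.
$$

Constants belong to every $D_s$. By Green's formula, $D_2$ contains all $u\in H^2$ with $\partial u/\partial\boldsymbol\nu=0$. We use the following two linear results.

**(R1)** [5, Thm. 3.2.1.3] If $\Omega$ is convex, then every $u\in D_2$ lies in $H^2$ and satisfies $\partial u/\partial\boldsymbol\nu=0$ and $|u|_{H^2}\le C|Lu|_{L^2}$.

**(R2)** [12, Thm. 3.14] If $s>\ell/2$, there is $r\in(0,1)$ such that $D_s\subset C^{0,r}(\overline\Omega)$ and $|u|_{C^{0,r}}\le C|Lu|_{L^s}$.

For $\ell=1$, (R2) is the Sobolev embedding. For convex $\Omega$ and $\ell\le3$, it follows from (R1) and the Sobolev embedding.

**Theorem 2.1.** *Let $2\le s<\infty$, let $a,b\in D_s$ with $a\le b$, and let $g\in L^s$. Put $\mathcal A:=\{v\in H^1:a\le v\le b\text{ a.e.}\}$. Then the unique solution $u\in\mathcal A$ of*

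$$
(u,v-u)_1\ge(g,v-u)\qquad\forall v\in\mathcal A\tag{2.1}
$$

*belongs to $D_s$, and*

$$
\min(g,Lb)\le Lu\le\max(g,La)\quad\text{a.e. in }\Omega.\tag{2.2}
$$

*Proof.* Problem (2.1) characterizes the unique minimizer of $E(v):=\frac12\|v\|^2-(g,v)$ on the nonempty closed convex set $\mathcal A$. Let $0\le\varphi\in H^1$, $t>0$, and $y:=(u+t\varphi-b)^+\in H^1$. Then

$$
0\le y\le t\varphi,\qquad (u+t\varphi-b,y)_1=\|y\|^2,\qquad u+t\varphi-y=\min(u+t\varphi,b)\in\mathcal A.
$$

Consequently,

$$
E(u)\le E(u+t\varphi-y)=E(u+t\varphi)+(g-Lb,y)-\tfrac12\|y\|^2\le E(u+t\varphi)+t\big((g-Lb)^+,\varphi\big).
$$

Subtract $E(u)$, divide by $t$ and let $t\downarrow0$. This gives the first inequality in

$$
(\min(g,Lb),\varphi)\le(u,\varphi)_1\le(\max(g,La),\varphi).\tag{2.3}
$$

The second follows on replacing $(u,g,a,b)$ by $(-u,-g,-b,-a)$.

Let $M:=\max(|g|,|La|,|Lb|)\in L^s$. Applying (2.3) to $\varphi^+$ and $\varphi^-$ yields $|(u,\varphi)_1|\le(M,|\varphi|)$ for every $\varphi\in H^1$. Hence $Lu\in L^2$ by the Riesz theorem. Now (2.3) implies (2.2), so $|Lu|\le M$ and $u\in D_s$. ∎

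**Remark 2.1.** Together with (R1) and (R2), this also proves the obstacle theorem [8, Thm. 2.1] and its estimate. The $H^2$ part holds on convex domains of any dimension, and the Hölder part holds for $\ell\le3$.

**Corollary 2.2.** *The $H^1$-projection $P$ onto $\mathcal A_{\rm ad}$ maps $D_s$ into $D_s$ for $2\le s<\infty$.*

*Proof.* For $\omega\in D_s$, the function $P\omega$ solves (2.1) with $g=L\omega$, $a=\underline\alpha$ and $b=\overline\alpha$. ∎

## 3. The projected gradient method and its convergence

For $t>0$ write $\alpha(t):=P(\alpha-t\nabla\hat J(\alpha))$. Given $c\in(0,1)$, call $t$ *acceptable at $\alpha$* if

$$
\hat J(\alpha)-\hat J(\alpha(t))\ge c\,\big(\nabla\hat J(\alpha),\alpha-\alpha(t)\big)_1 .
$$

The method of [8], run without a stopping test, is the following.

> **Algorithm 1.** Choose $\alpha_0\in H^2$ with $\partial\alpha_0/\partial\boldsymbol\nu=0$, and parameters $0<\underline\mu\le\mu_0\le\overline\mu$ and $0<\theta_-<1\le\theta_+$. For $n=0,1,\dots$:
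>
> 1. Let $\tau_n$ be the first of $\mu_n,\theta_-\mu_n,\theta_-^2\mu_n,\dots$ that is acceptable at $\alpha_n$.
> 2. Set $\alpha_{n+1}:=\alpha_n(\tau_n)$ and $\mu_{n+1}:=\min(\max(\theta_+\tau_n,\underline\mu),\overline\mu)$.

We shall see that the line search terminates at every point of $\mathcal A_{\rm ad}$. As in [8], $\alpha_0$ need not be admissible. In that case, termination of the first search is part of the assumption that the algorithm generates a sequence.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^\ell$ be a bounded Lipschitz domain, and let $\{\alpha_n\}$ be generated by Algorithm 1.*

*(i) We have*

$$
\alpha_n-P\big(\alpha_n-\nabla\hat J(\alpha_n)\big)\to0\quad\text{in }H^1.\tag{3.1}
$$

*(ii) The sequence is relatively compact in $H^1$, and each limit point $\alpha^*$ is stationary: $\alpha^*=P(\alpha^*-\nabla\hat J(\alpha^*))$.*

*(iii) All iterates and limit points lie in $D_2$. They belong to $H^2$ if $\Omega$ is convex, and to $C^{0,r}(\overline\Omega)$, for some $r\in(0,1)$, if $\ell\le3$.*

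*(iv) If $\ell\in\{4,5\}$, the limit points belong to $C^{0,r}(\overline\Omega)$ for some $r\in(0,1)$. So do the iterates if $\Delta\alpha_0\in L^3$.*

*Proof.* *Step 1: $j\in C^1(L^2)$.* For every $\alpha\in L^2$, the functional (1.1) is continuous, coercive and strictly convex on $V$. Its minimizer $\mathbf p(\alpha)$ is therefore the unique zero of its derivative

$$
e(\mathbf p,\alpha):=S\mathbf p-\nabla B^{-1}K^*f+\frac1\epsilon\big(G'(p_i-\alpha)-G'(-p_i-\alpha)\big)_{i=1}^\ell\in V^*,
$$

where $S:=-\beta\boldsymbol\Delta+\gamma I-\nabla B^{-1}\operatorname{div}$ is symmetric and coercive.

We claim that $z\mapsto G'(z)$ is of class $C^1$ from $L^2$ to $H^{-1}$. Choose $k\in(2,\infty)$ so large that $H^1$ embeds in $L^{2k/(k-2)}$. Since $0\le G''\le1$ and $G''$ is Lipschitz continuous, we have pointwise

$$
|G''(z)-G''(\tilde z)|^k\le|G''(z)-G''(\tilde z)|^2\le\delta^{-2}|z-\tilde z|^2.
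$$

Hölder's inequality then gives

$$
\big|\big(G''(z)-G''(\tilde z)\big)h\big|_{H^{-1}}\le C\,|z-\tilde z|_{L^2}^{2/k}\,|h|_{L^2}.
$$

Together with $G'(z+h)-G'(z)=\int_0^1G''(z+\xi h)h\,d\xi$, this proves the claim.

Thus $e\in C^1(V\times L^2;V^*)$. The operator $D_{\mathbf p}e$ is $S$ plus multiplication by a bounded nonnegative diagonal matrix, so it is symmetric and invertible. By the implicit function theorem, $\alpha\mapsto\mathbf p(\alpha)$ belongs to $C^1(L^2;V)$. The map $R:L^2\to L^2$ is a continuous quadratic polynomial, and $F\in C^1(L^2)$. Hence $\Phi:=F\circ R\circ\operatorname{div}\in C^1(V)$ and $j=\Phi\circ\mathbf p\in C^1(L^2)$.

Identify $j'(\alpha)$ with an element of $L^2$. Then

$$
\nabla\hat J(\alpha)=\lambda\alpha+L^{-1}j'(\alpha).\tag{3.2}
$$

Bounded subsets of $H^1$ are relatively compact in $L^2$. Therefore **$\nabla\hat J$ is bounded and uniformly continuous on bounded subsets of $H^1$.**

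For (iv) only, we record the derivative. With $\mathbf p=\mathbf p(\alpha)$ and $\mathbf q:=-(D_{\mathbf p}e)^{-1}\Phi'(\mathbf p)\in V$, the chain rule gives

$$
j'(\alpha)=\frac1\epsilon\sum_{i=1}^\ell\big(G''(-p_i-\alpha)-G''(p_i-\alpha)\big)q_i.\tag{3.3}
$$

In particular, $j'(\alpha)\in L^3$ for $\ell\le5$, because $H^1\subset L^3$.

*Step 2: The residual tends to zero.* Fix $\kappa>0$. For $\alpha\in\mathcal A_{\rm ad}$ put

$$
g:=\nabla\hat J(\alpha),\qquad d(t):=\alpha(t)-\alpha,\qquad m(t):=-(g,d(t))_1,\qquad\rho=\rho(\alpha):=\|d(\kappa)\|/\kappa.
$$

The vector $d(t)$ minimizes $(g,d)_1+\|d\|^2/(2t)$ over the convex set $\mathcal A_{\rm ad}-\alpha$, which contains $0$. Testing the optimality condition with $0$ yields

$$
m(t)\ge\|d(t)\|^2/t,\qquad\text{and hence}\qquad\|d(t)\|\le t\|g\|,\quad m(\kappa)\ge\kappa\rho^2.\tag{3.4}
$$

Now compare $d(t)$ with $(t'/\kappa)\,d(\kappa)\in\mathcal A_{\rm ad}-\alpha$, where $t':=\min(t,\kappa)$. The value at this competitor is at most $-t'\rho^2+t'^2\rho^2/(2t)\le-t'\rho^2/2$. Thus

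$$
m(t)\ge\frac{\|d(t)\|^2}{2t}+\frac{\min(t,\kappa)}2\rho^2.\tag{3.5}
$$

For $t\le\kappa$, the arithmetic–geometric mean inequality turns this into $m(t)\ge\rho\|d(t)\|$.

Let $M,\eta>0$. By (3.4) and the uniform continuity from Step 1, there is $t_0\in(0,\kappa]$ such that, whenever $t\le t_0$, $\|\alpha\|\le M$ and $\rho(\alpha)\ge\eta$,

$$
\hat J(\alpha(t))-\hat J(\alpha)+m(t)=\int_0^1\big(\nabla\hat J(\alpha+\xi d(t))-g,\,d(t)\big)_1d\xi\le(1-c)\eta\|d(t)\|\le(1-c)m(t).
$$

So every $t\le t_0$ is acceptable at every such $\alpha$. If $\rho(\alpha)=0$, then $(g,v-\alpha)_1\ge0$ for all $v\in\mathcal A_{\rm ad}$. In that case $d(t)=0$ by (3.4), and every $t$ is acceptable. The line search therefore always terminates on $\mathcal A_{\rm ad}$.

For $n\ge1$ the iterates are admissible, and $\hat J(\alpha_n)$ is nonincreasing. As $j\ge0$, they satisfy $\|\alpha_n\|\le M$ for some $M$. Suppose $\rho(\alpha_n)\ge\eta$. Either $\tau_n=\mu_n$, or $\tau_n/\theta_-$ was rejected and so exceeds $t_0$. In both cases $\tau_n\ge\tau_*:=\min(\underline\mu,\theta_-t_0)$, and (3.5) gives

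$$
\hat J(\alpha_n)-\hat J(\alpha_{n+1})\ge c\,\tau_*\eta^2/2 .
$$

Since $\hat J\ge0$, this can happen only finitely often. We have shown that

$$
\alpha_n-\alpha_n(\kappa)\to0\quad\text{in }H^1\qquad\text{for every }\kappa>0.\tag{3.6}
$$

The choice $\kappa=1$ proves (i).

*Step 3: Limit points.* Take $\kappa=1/\lambda$. By (3.2), $\alpha_n(1/\lambda)=T(\alpha_n)$, where

$$
T(\alpha):=P\big(-\lambda^{-1}L^{-1}j'(\alpha)\big)
$$

is continuous from $L^2$ to $H^1$. Every subsequence of $\{\alpha_n\}$ has a further subsequence converging in $L^2$, say to $\alpha^*$. By (3.6), the latter converges in $H^1$ to $T(\alpha^*)$. Hence $\{\alpha_n\}$ is relatively compact in $H^1$, and every limit point satisfies $\alpha^*=T(\alpha^*)$. Passing to the limit in (3.1) proves (ii).

*Step 4: Regularity.* We have

$$
\alpha_{n+1}=P\big((1-\lambda\tau_n)\alpha_n-\tau_nL^{-1}j'(\alpha_n)\big),\qquad\alpha^*=P\big(-\lambda^{-1}L^{-1}j'(\alpha^*)\big).
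$$

Since $\alpha_0\in D_2$ and $L^{-1}j'$ takes values in $D_2$, Corollary 2.2 gives $\alpha^*\in D_2$ and, by induction, $\alpha_n\in D_2$. Now (R1) and (R2) yield (iii).

For $\ell\in\{4,5\}$, the map $L^{-1}j'$ takes values in $D_3$ by (3.3), and $\alpha_0\in D_3$ if $\Delta\alpha_0\in L^3$. The same argument with $s=3>\ell/2$ proves (iv). ∎

## 4. Examples concerning the hypotheses

Let $f=0$. On $\mathcal A_{\rm ad}$ we then have $\mathbf p(\alpha)=0$. Hence $j$ is constant there, and $j'=0$ by (3.3). By (3.4),

$$
\hat J(\alpha)-\hat J(\alpha(t))=m(t)-\tfrac\lambda2\|d(t)\|^2\ge(1-\lambda t/2)\,m(t).
$$

Choose $\mu_0$ so small that $\lambda\mu_0\le2(1-c)$ and $\vartheta:=1-\lambda\mu_0>\underline\alpha/\overline\alpha$. Then $\mu_0$ is acceptable at every admissible $\alpha_0$, and $\alpha_1=P(\vartheta\alpha_0)$.

**4.1. Discontinuous iterates for $\ell\ge4$.** Assume $0\in\Omega$. Let $\chi\in C_c^\infty(\Omega\cap\{|x|<1/2\})$ equal $1$ near $0$, and put

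$$
\psi(x):=\chi(x)\sin\log\log(1/|x|).
$$

Near $0$, the derivatives of $\psi$ up to order two are $O\big(|x|^{-2}/\log(1/|x|)\big)$. Thus $\psi\in H^2$ for $\ell\ge4$. It is bounded and has no continuous representative.

Fix $\zeta\in(\underline\alpha,\vartheta\overline\alpha)$. For small $t>0$, both $\alpha_0:=(\zeta+t\psi)/\vartheta$ and $\vartheta\alpha_0$ are admissible, and $\alpha_0$ is constant near $\partial\Omega$. So $\alpha_0$ is a valid starting point, and $\alpha_1=\zeta+t\psi$ is discontinuous. The same function, with right-hand side $L\alpha_1$, shows that the Hölder part of [8, Thm. 2.1] fails for $\ell\ge4$.

**4.2. Loss of $H^2$-regularity without convexity.** Let $\Omega$ be a plane polygon with a reentrant corner. The estimate $|u|_{H^2}\le C|Lu|_{L^2}$ still holds on $D_2\cap H^2$, but $D_2\not\subset H^2$; see [5, Ch. 4]. Hence $L(D_2\cap H^2)$ is a proper closed subspace of $L^2$. Nonnegative test functions span a dense subspace of $L^2$, so there is $0\le\varphi\in C_c^\infty(\Omega)$ with $z:=L^{-1}\varphi\notin H^2$. The function $z$ is smooth in $\Omega$, and it is nonnegative and bounded by the weak maximum principle.

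Take $\chi\in C_c^\infty(\Omega;[0,1])$ with $\chi=1$ on $\operatorname{supp}\varphi$, and set

$$
\alpha_0:=(\underline\alpha-t\chi z)/\vartheta,\qquad u:=\underline\alpha+t(1-\chi)z.
$$

For small $t>0$ both functions are admissible, and $\alpha_0$ is smooth and constant near $\partial\Omega$. For every $v\in\mathcal A_{\rm ad}$,

$$
(u-\vartheta\alpha_0,v-u)_1=t(\varphi,v-\underline\alpha)\ge0.
$$

Thus $\alpha_1=u\notin H^2$.

## 5. Conclusion

Parts (i)–(iii) of Theorem 3.1 use only two properties of the imaging model: $j$ is bounded below, and it is continuously differentiable on $L^2$. They therefore hold for any other choice of upper and lower level with these properties. The argument also shows that limit points exist.

We have not addressed the linear rate in [8, Thm. 3.2]. We also leave open whether limit points are Hölder continuous for $\ell\ge6$, a case outside the range of the proof in [8].
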